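# Level Correlations in Disordered Metals: the Shape of a Planar Grain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exact level correlations of a disordered grain determine its shape. We treat the Schrödinger operator with a Gaussian white-noise potential, hard walls and no magnetic field, in a bounded connected planar domain equal to the interior of its closure. We prove that if two such domains are not congruent, then for some $n$ their $n$-point density-of-states correlation functions differ. This holds at every positive disorder strength, with at most finitely many exceptions in each bounded interval. It remains true if only energies above an arbitrary threshold are retained. In particular, disorder distinguishes isospectral drums, although they share both their clean levels and the spectral determinant of the diffusion operator.

## I. Introduction

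At small energy differences the levels of a metallic grain follow random matrix theory and carry no trace of its geometry [1]. Geometry enters at the Thouless energy. Its effect on the smooth part of the two-level function was found by Altshuler and Shklovskii [2], and its effect on the oscillating part by Kravtsov and Mirlin and by Andreev and Altshuler [3]. Kamenev and Mézard [4] derived both parts from the saddle points of the fermionic replica $\sigma$-model. They emphasize that the sample enters these asymptotic formulas only through the determinant
$$\mathcal D(\omega)=\prod_{\gamma\ne0}\big(1+\omega^2/\gamma^2\big)^{-1},$$
where $\gamma$ runs over the eigenvalues of the diffusion operator. In two dimensions one can read off such features as the Euler characteristic [5].

One cannot read off the shape. Answering Kac's question [6], Gordon, Webb and Wolpert [7] constructed non-congruent polygons with the same Dirichlet spectrum and the same Neumann spectrum. As grains, these have identical clean levels and identical $\mathcal D(\omega)$. Positive answers to Kac's question are known only for special classes of domains [8]. Is this blindness to shape a property of the level statistics, or only of the approximation?

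We address the question for the Hamiltonian from which Ref. [4] starts,
$$H=-\Delta+\sigma\xi,\qquad \langle\xi(x)\xi(y)\rangle=\delta(x-y),\tag{1}$$
where $\xi$ is Gaussian and $\sigma^2$ corresponds to $(2\pi\nu\tau)^{-1}$ there. In two dimensions this operator has a rigorous construction [9]. Its spectrum is known to determine the area [10] and, for regular boundaries, the perimeter [11]. We know of no earlier result recovering the domain itself.

A *grain* will mean a nonempty bounded connected open set $\Omega\subset\mathbb R^2$ that equals the interior of its closure. It may have holes, corners or a fractal boundary. Let $\lambda_1\le\lambda_2\le\dots$ be the Dirichlet levels of (1), renormalized as in Sec. II A. The correlation functions are the measures
$$R_n(E_1,\dots,E_n)=\Big\langle\prod_{i=1}^n\sum_j\delta(E_i-\lambda_j)\Big\rangle .$$

**Theorem 1.** *Let $\Omega$ and $\Omega'$ be grains that are not related by any isometry of the plane. There exist an integer $n$ and a set $\Sigma\subset(0,\infty)$, finite in every bounded interval, with the following property. For every positive $\sigma\notin\Sigma$ and every real $\mu$, the measures $R_n$ of the two grains differ on $(\mu,\infty)^n$.*

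The proof uses the optimal fluctuations that govern the tail of the density of states [12]. The cheapest way for the disorder to create $N$ deep, almost degenerate lowest levels is to dig $N$ identical narrow wells. Their positions are nearly free, so they form an approximate manifold of saddle points. On the remaining levels the wells act as weak point scatterers.

To first order, these scatterers sample the local density of states. Such pointwise data were studied in Ref. [13], and the data at one point do not determine a domain [14]. To second order, however, the scatterers also reveal their mutual distances. A generic small cluster is therefore a rigid probe, and we show that clusters of seven wells identify the grain.

Section II defines the model and solves the resulting deterministic inverse problem. Section III passes to the correlation functions, first at weak disorder, then at general disorder, and then at high energy. Section IV discusses the scope of the result. The appendix shows that a single well has no zero mode.

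## II. The disorder potential and its saddle points

### A. Preliminaries

Primed quantities refer to $\Omega'$. We write $\|\cdot\|$ for the $L^2$ norm and $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega)$. The constants $C,c>0$ may change from line to line. For real $U\in L^2(\Omega)$, extended by zero, $\lambda_j(U)$ denotes the $j$-th eigenvalue of $-\Delta+U$ with form domain $H^1_0(\Omega)$.

We define (1) by the exponential substitution of Hairer and Labbé [15]. Place both grains well inside one cell of a large torus $\mathbb T$. For $h$ on $\mathbb T$, let $\bar h$ be its mean and $Y_h=\Delta^{-1}(h-\bar h)$. For $Y\in C^{1/2}(\mathbb T)$ and $F\in H^{-1/4}(\mathbb T)$, let $\Lambda_j(Y,F)$ be the min–max values on $H^1_0(\Omega)$ of
$$\Big(\int e^{2Y}|\nabla u|^2+\int Fe^{2Y}u^2\Big)\Big/\int e^{2Y}u^2 .$$
The second integral is at most $C\|F\|_{H^{-1/4}}\|e^{2Y}\|_{C^{1/2}}\|u\|^2_{H^{3/4}}$ in absolute value. By interpolation and the min–max principle, each $\Lambda_j$ is continuous, and $\Lambda_j\ge cj-C$ on bounded sets of $(Y,F)$.

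The substitution $\psi=e^{Y_h}u$ and an integration by parts give
$$\lambda_j(h|_\Omega)=\Lambda_j\big(Y_h,\ \bar h-|\nabla Y_h|^2\big),\qquad h\in L^2(\mathbb T).\tag{2}$$
By compact Sobolev embedding, $\lambda_j(U)$ is therefore continuous along weakly convergent sequences in $L^2$.

Let $\xi$ be white noise on $\mathbb T$. Put $\xi_\epsilon=\rho_\epsilon*\xi$, where $\rho_\epsilon$ is a smooth, radial, nonnegative, compactly supported mollifier of width $\epsilon$, and let
$$c_\epsilon=\langle|\nabla Y_{\xi_\epsilon}|^2\rangle=\frac1{2\pi}\ln\frac1\epsilon+O(1).$$
In mean square, $Y_{\xi_\epsilon}\to Y_\xi$ in $C^{1/2}$, and $|\nabla Y_{\xi_\epsilon}|^2-c_\epsilon$ converges in $H^{-1/4}$ to a limit $Z$ in the second Wiener chaos [15]. Hence the levels of $-\Delta+\sigma\xi_\epsilon+\sigma^2c_\epsilon$ converge in probability to
$$\lambda_j=\sigma\bar\xi+\Lambda_j(\sigma Y_\xi,-\sigma^2Z).\tag{3}$$
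These are the levels of (1).

Formally, a potential $U$ has weight $\exp(-\|U\|^2/2\sigma^2)$. This suggests the following deterministic statement, which occupies the rest of the section.

**Theorem 2.** *Let $\Omega,\Omega'$ be grains. Suppose that for every real $U\in L^2(\Omega)$ there is a real $U'\in L^2(\Omega')$ with $\|U'\|\le\|U\|$ and $\lambda_j'(U')=\lambda_j(U)$ for all $j$. Then $\Omega$ and $\Omega'$ are congruent.*

We assume this hypothesis until the end of Sec. II. Taking $U=0$ shows that the clean spectra coincide.

### B. Saddle points

Let $Q$ be the positive radial decaying solution of $-\Delta Q+Q=Q^3$ in $\mathbb R^2$ [16]. At infinity, $Q\sim Cr^{-1/2}e^{-r}$ and $Q'/Q\to-1$. With $M=\int Q^2$ one has $\int Q^4=2M$. Set
$$W_\kappa(x)=\kappa^2Q(\kappa x)^2 .$$
The well $-W_\kappa$ has ground state energy $-\kappa^2$, and $\|W_\kappa\|^2=2M\kappa^2$.

These wells are optimal, and stably so. Let $-e(V)$ be the bottom of the spectrum of $-\Delta+V$ in the whole plane. The theorem of Carlen, Frank and Lieb [17], in dimension two with exponent $\gamma=1$, gives
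$$\|V\|^2-2M\,e(V)\ \ge\ c\inf_{b>0,\;y\in\mathbb R^2}\|V+W_b(\cdot-y)\|^2\tag{4}$$
for all real $V\in L^2(\mathbb R^2)$. It is stated there for the negative part of $V$. The positive part only adds its squared norm to the left side.

To apply (4) to several wells we need a lemma. Its proof adapts the localization argument of Lee, Oveis Gharan and Trevisan [18].

**Lemma 1.** *For any grain and any real $U\in L^2$, there are normalized $u_1,\dots,u_N\in H^1_0$ such that the sets $\{u_i\ne0\}$ are disjoint and*
$$\int\big(|\nabla u_i|^2+Uu_i^2\big)\le\lambda_1+C_N(\lambda_N-\lambda_1).$$
*Here $\lambda_j=\lambda_j(U)$, and $C_N$ depends only on $N$.*

*Proof.* Let $\psi=(\psi_1,\dots,\psi_N)$ consist of real orthonormal eigenfunctions. Connectedness allows us to take $\psi_1>0$. Let $\nu$ be the image of the measure $|\psi|^2dx$ under the map $\psi/|\psi|$ to the unit sphere of $\mathbb R^N$. It has mass $N$, and $\int(\theta\cdot w)^2d\nu(\theta)=1$ for every unit vector $w$.

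Put $4r=(2N)^{-1/2}$, and partition the sphere into $p=p(N)$ cells of diameter at most $r$. Call a cell heavy if its mass is at least $1/4p$. The other cells have total mass at most $1/4$. So for every $w$, some heavy cell contains a point with $|\theta\cdot w|\ge4r$. Choosing $w$ orthogonal to the points already selected, we obtain $\theta_1,\dots,\theta_N$ in heavy cells, at mutual distances at least $4r$.

Define
$$F_i(v)=|v|\,\Big(2-r^{-1}\big|\,v/|v|-\theta_i\big|\Big)_+ .$$
These functions are positively homogeneous of degree one, have Lipschitz constant at most $2+2/r$, and are nonzero on disjoint sets. Also $\|F_i(\psi)\|^2\ge1/4p$. The ground state representation reads
$$\int\big(|\nabla u|^2+(U-\lambda_1)u^2\big)=\int\psi_1^2\,|\nabla(u/\psi_1)|^2 .$$
For $u=F_i(\psi)$ we have $u/\psi_1=F_i(\psi/\psi_1)$. The right side is then at most $(2+2/r)^2\sum_{j\le N}(\lambda_j-\lambda_1)$. Normalizing finishes the proof. ∎

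Fix distinct points $\mathbf x=(x_1,\dots,x_N)$ of $\Omega$. Let $U_\kappa$ be the restriction to $\Omega$ of $-\sum_iW_\kappa(\cdot-x_i)$, and let $U'_\kappa$ be its partner in $\Omega'$.

**Lemma 2.** *For large $\kappa$ there are points $x_i'(\kappa)$ with*
$$\Big\|U'_\kappa+\sum_iW_\kappa(\cdot-x_i'(\kappa))\Big\|\le e^{-c\kappa}.\tag{5}$$
*Along a sequence $\kappa\to\infty$ they converge to distinct points $x'_1,\dots,x_N'$ of $\Omega'$.*

*Proof.* Let $\eta$ stand for any bound of the form $Ce^{-c\kappa}$. We claim that
$$\|U_\kappa\|^2\le2MN\kappa^2+\eta,\qquad-\kappa^2-\eta\le\lambda_1(U_\kappa)\le\lambda_N(U_\kappa)\le-\kappa^2+\eta.\tag{6}$$
The first bound follows from the decay of $Q$. The last follows by testing with disjointly supported cutoffs of $Q_i=Q(\kappa(\cdot-x_i))$. For the lower bound, the positive function $\varphi=\sum_iQ_i$ satisfies
$$(-\Delta+U_\kappa+\kappa^2)\varphi=-\kappa^2\sum_{i\ne j}Q_i^2Q_j\ge-\eta\varphi$$
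in $\Omega$, and a positive supersolution bounds $\lambda_1$ from below.

By hypothesis, (6) also holds for $U'_\kappa$. Apply Lemma 1 in $\Omega'$, and let $V_i$ be $U'_\kappa$ restricted to $\{u_i\ne0\}$. Then $e(V_i)\ge\kappa^2-\eta$, so
$$\Big\|U_\kappa'-\sum_iV_i\Big\|^2+\sum_i\big(\|V_i\|^2-2Me(V_i)\big)\le\eta .$$
All terms are nonnegative by (4). Each $\|V_i\|^2$ is at least $2M\kappa^2-\eta$, and hence by (6) is within $\eta$ of $2M\kappa^2$. By (4) again, $V_i$ is within $\eta$ of some $-W_{b_i}(\cdot-x'_i(\kappa))$. Comparing norms gives $|b_i-\kappa|\le\eta$. Since $\|\partial_bW_b\|$ is constant, we may replace $b_i$ by $\kappa$. This proves (5).

At every point at most one $V_i$ is nonzero. The pointwise minimum of two of the wells therefore has norm at most $\eta$. Since $Q(r)\ge ce^{-2r}$, their centers stay a positive distance apart.

Each well also has norm at most $\eta$ outside $\Omega'$, so the centers remain bounded. A limit point outside $\Omega'$ would have exterior discs arbitrarily close to it, because $\Omega'$ is the interior of its closure. On a sufficiently close disc, the lower bound on $Q$ would contradict this estimate. ∎

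### C. Green function of the clean grain

For $k\ge1$, let $g_k(x)=K_0(k|x|)/2\pi$. Write the kernel of the Dirichlet resolvent $G=(-\Delta+k^2)^{-1}$ as $g_k(x-y)-h_k(x,y)$. If $B$ is Brownian motion with generator $\Delta$ and $\zeta$ is its exit time from $\Omega$, then
$$h_k(x,y)=\mathbb E_x\big[e^{-k^2\zeta}g_k(B_\zeta-y)\big].$$
This function is symmetric and smooth, and it solves $\Delta h_k=k^2h_k$ in each variable. We abbreviate $h_k(x)=h_k(x,x)$, and record three properties.

First, the path must leave the disc of radius $d(x)$ before it leaves $\Omega$, so $\mathbb E_xe^{-k^2\zeta}\le1/I_0(kd(x))$. On compact subsets of $\Omega$ this gives
$$0\le h_k(x,y)\le Ce^{-k(d(x)+d(y))}.\tag{7}$$

Second, this rate is attained on the diagonal:
$$h_k(x)=e^{-2kd(x)+o(k)},\qquad k\to\infty.\tag{8}$$
To see this, take an exterior disc of center $z$ and radius $r$, with $|x-z|$ as close to $d(x)$ as we wish. Enlarging $\Omega$ to the complement of this disc decreases $h_k$. Therefore
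$$h_k(x)\ge\frac{K_0(k|x-z|)}{K_0(kr)}\,\frac{K_0(k(|x-z|+r))}{2\pi}=e^{-2k|x-z|+o(k)} .$$

Third, each $x\in\Omega$ has a complex neighborhood, independent of $k$, to which $h_k$ extends holomorphically with
$$|h_k|\le Ce^{-kd(x)}.\tag{9}$$
Indeed, $h_k(y,y')\cos(\sqrt2ks)$ is harmonic in $(y,y',s)\in\mathbb R^5$. By (7) it obeys the bound (9) on the ball of radius $d(x)/2$ about $(x,x,0)$. The Poisson formula extends it to a fixed complex neighborhood of the center, at the cost of a constant factor.

### D. Spectral determinant of the wells

For $U\in L^2(\Omega)$ consider
$$T_U(k)=\operatorname{Tr}\big[(-\Delta+U+k^2)^{-1}-G\big].$$
For large $k$ this equals $\sum_j[(\lambda_j(U)+k^2)^{-1}-(\lambda_j(0)+k^2)^{-1}]$. By analytic continuation, $T_{U_\kappa}=T'_{U'_\kappa}$ wherever the resolvents exist.

Define the $N\times N$ matrix $\Gamma_k(\mathbf x)$ by
$$\Gamma_{ii}=-h_k(x_i),\qquad\Gamma_{ij}=g_k(x_i-x_j)-h_k(x_i,x_j)\quad(i\ne j),$$
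and put $\ell=2\pi/\ln\kappa$. The next lemma is a form of the usual approximation of narrow wells by point interactions [19].

**Lemma 3.** *There are functions $a_\kappa(k)=\ell(1+o(1))$ and $\Phi_\kappa(k)$, independent of the grain, with the following property. Let $\mathbf x(\kappa)$ converge to distinct points of a grain, and let $\|U+\sum_iW_\kappa(\cdot-x_i(\kappa))\|\le e^{-c\kappa}$. Then for fixed $k_0\ge1$, as $\kappa\to\infty$,*
$$\int_1^{k_0}T_U(k)\,2k\,dk=N\Phi_\kappa(k_0)+\Big[\ln\det\big(1+a_\kappa(k)\Gamma_k(\mathbf x(\kappa))\big)\Big]_{k=1}^{k=k_0}+O(\kappa^{-1}).$$

*Proof.* All estimates are uniform for $1\le k\le k_0$. Let $q$ be $Q$ restricted to $|y|\le\sqrt\kappa$, and define
$$(J\psi)_i(y)=q(y)\,\psi(x_i(\kappa)+y/\kappa).$$
Then $-J^*J$ is multiplication by a potential $\tilde U$ with $\|U-\tilde U\|\le e^{-c\sqrt\kappa}$.

The operator $A=JGJ^*$ acts on $N$ copies of $L^2(\mathbb R^2)$. Write $A=A_0+A_1$, where $A_0$ acts in each copy with kernel $q(y)g_k((y-y')/\kappa)q(y')$. In trace norm,
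$$A_1=\Gamma_k\otimes|q)(q|+O(\kappa^{-1}).\tag{10}$$
To verify this, note that the kernels entering $A_1$ are smooth near the pairs $(x_i,x_j)$. Cut them off, expand them in Fourier series, and use $\|q\,(e^{ip\cdot y/\kappa}-1)\|\le C|p|/\kappa$. The same expansion shows that $A_1$ is differentiable in $k$ in trace norm.

The small-argument expansion of $K_0$ gives, in operator norm,
$$A_0=L\,|Q)(Q|+A_*+O(\kappa^{-1/2}),\qquad L=\frac{\ln(2\kappa/k)-\gamma_E}{2\pi}.$$
Here $\gamma_E$ is Euler's constant and $A_*$ has kernel $-Q(y)\ln|y-y'|\,Q(y')/2\pi$. The appendix shows that the compression of $1-A_*$ to $Q^\perp$ is invertible.

The Schur complement of $1-A_*-L|Q)(Q|$ in the direction of $Q$ is a constant minus $LM$. It follows that $(1-A_0)^{-1}$ is uniformly bounded, that $\|(1-A_0)^{-1}q\|=O(\ell)$, and that
$$a_\kappa(k):=-\big(q,(1-A_0)^{-1}q\big)=\ell(1+o(1)).$$
By (10), the operator $\Theta=(1-A_0)^{-1}A_1$ has trace norm $O(\ell)$, and
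$$\det(1-\Theta)=\det(1+a_\kappa\Gamma_k)+O(\kappa^{-1}).$$
In particular, $1-A=(1-A_0)(1-\Theta)$ has a uniformly bounded inverse.

The resolvent for $\tilde U$ is $\tilde G=G+GJ^*(1-A)^{-1}JG$. With $\partial=\partial/\partial(k^2)$, we obtain
$$T_{\tilde U}=\operatorname{Tr}\big[(1-A)^{-1}\partial(1-A)\big]=\operatorname{Tr}\big[(1-A_0)^{-1}\partial(1-A_0)\big]+\partial\ln\det(1-\Theta).$$
The first term on the right is $N$ times a quantity independent of the grain. Integration proves the lemma for $\tilde U$.

Finally, $0\le G(x,y)\le g_k(x-y)$. Hence $G$, $JG$ and $\tilde G$ have bounded Hilbert–Schmidt norms. Since $\|J\|\le C\kappa$, the Hilbert–Schmidt norm of $(U-\tilde U)\tilde G$ is at most $C\kappa\|U-\tilde U\|$. The resolvent identity then gives $|T_U-T_{\tilde U}|\le C\kappa e^{-c\sqrt\kappa}$. ∎

### E. Rigid clusters

Let $\mathbf x'$ be the limiting configuration in Lemma 2, and put $d_*=\min_id(x_i)$.

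**Lemma 4.** *For all $k\ge1$,*
$$\sum_ih_k(x_i)=\sum_ih'_k(x'_i).\tag{11}$$
*If all distances $|x_i-x_j|$ are less than $d_*/2$, then $\mathbf x$ and $\mathbf x'$ have the same multiset of pairwise distances.*

*Proof.* Write $P_k=-\operatorname{Tr}\Gamma_k$ and $S_k=\operatorname{Tr}\Gamma_k^2$. Apply Lemma 3 in both grains and expand the logarithms. For each fixed $k$,
$$P'_k(\mathbf x'(\kappa))-P_k(\mathbf x)=\frac{C_\kappa}{a_\kappa(k)}-\frac\ell2\big[S'_k(\mathbf x')-S_k(\mathbf x)\big]+o(\ell),\tag{12}$$
where $C_\kappa$ does not depend on $k$.

Letting $\kappa\to\infty$ shows that $P'_k(\mathbf x')-P_k(\mathbf x)$ is independent of $k$. It tends to zero as $k\to\infty$, which proves (11). By (8), it follows that $\min_id'(x'_i)=d_*$.

At the next order we must show that the drift of $\mathbf x'(\kappa)$ cannot imitate the term $S_k'-S_k$. Put $f_k(\mathbf w)=P'_k(\mathbf w)-P'_k(\mathbf x')$. By (9), these functions are holomorphic on a fixed polydisc about $\mathbf x'$ and are bounded there by $Ce^{-kd_*}$. The ring of germs is Noetherian, so the ideal they generate is generated by finitely many of them, $f_{k_1},\dots,f_{k_p}$.

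We use Cartan's division theorem with bounds [20]. It provides a smaller closed polydisc and a constant $C$ such that any holomorphic $f$ on it, with germ in this ideal, can be written as $\sum_lv_lf_{k_l}$ with $\sup|v_l|\le C\sup|f|$. For large $\kappa$ and all $k\ge1$, therefore,
$$|f_k(\mathbf x'(\kappa))|\le Ce^{-kd_*}\phi_\kappa,\qquad\phi_\kappa=\max_l|f_{k_l}(\mathbf x'(\kappa))|.\tag{13}$$

By (11), the left side of (12) is $f_k(\mathbf x'(\kappa))$. Choose $k_*$ with $Ce^{-k_*d_*}\le1/2$. Using (12) at $k_*$ and at the $k_l$, we find
$$\frac{|C_\kappa|}{a_\kappa(k_*)}\le\frac{\phi_\kappa}2+O(\ell),\qquad\phi_\kappa\le(1+o(1))\frac{|C_\kappa|}{a_\kappa(k_*)}+O(\ell).$$
Hence $\phi_\kappa=O(\ell)$ and $C_\kappa=O(\ell^2)$.

Pass to a subsequence on which $C_\kappa/\ell^2$ converges, and divide (12) by $\ell$. By (13), $S'_k(\mathbf x')-S_k(\mathbf x)$ equals a constant plus $O(e^{-kd_*})$. Letting $k\to\infty$ shows that the constant is zero. Together with (7), this yields
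$$\sum_{i<j}K_0(k|x_i-x_j|)^2-\sum_{i<j}K_0(k|x'_i-x'_j|)^2=O(e^{-kd_*}).$$

Cancel the distances common to the two sums. Both sums have the same number of terms. If any terms remain, the smallest remaining distance $r$ is thus less than $d_*/2$. It contributes a nonzero multiple of $k^{-1}e^{-2kr}$, which dominates both the other terms and the error. So no terms remain. ∎

### F. Reconstruction of the grain

For an isometry $\iota$ of the plane, define on $\Omega\cap\iota^{-1}\Omega'$
$$F^\iota_k(x)=h_k(x)-h'_k(\iota x).$$

**Lemma 5.** *Suppose $\iota\Omega\ne\Omega'$, and let $O$ be a disc in $\Omega\cap\iota^{-1}\Omega'$. Then the functions $k\mapsto F^\iota_k(x)$, for $x\in O$, span a space of infinite dimension.*

*Proof.* Suppose the dimension is finite. Then all sufficiently large minors of the array $F^\iota_k(x)$ vanish. By analyticity in $x$, they vanish on the whole connected component $\mathcal O$ of $\Omega\cap\iota^{-1}\Omega'$ containing $O$.

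If $d(x)<d'(\iota x)$ somewhere in $\mathcal O$, the inequality holds on a disc. There (8) gives $|F^\iota_k(x)|=e^{-2kd(x)+o(k)}$. The function $d$ takes infinitely many values on a disc, and functions with different decay rates are linearly independent. This is a contradiction. The reverse inequality is excluded in the same way.

Thus $d=d'\circ\iota$ on $\mathcal O$, and by continuity on $\partial\mathcal O$. At a point of $\partial\mathcal O$ at least one of these two distances vanishes, so both do. Therefore $\mathcal O$ is relatively closed in both $\Omega$ and $\iota^{-1}\Omega'$. By connectedness it equals both, contrary to the assumption. ∎

*Proof of Theorem 2.* Take $N=7$, and a disc $D\subset\Omega$ whose diameter is less than half its distance from $\partial\Omega$.

Boutin and Kemper [21] proved the following for $N\ge4$. Outside the zero set of a nonzero polynomial, a configuration of $N$ points in the plane is determined, up to isometry and relabeling, by its multiset of pairwise distances. By Lemma 4, for almost every $\mathbf x\in D^7$ there is therefore an isometry $\iota$ with $\iota x_i\in\Omega'$ and
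$$\sum_{i=1}^7F^\iota_k(x_i)=0\quad\text{for all }k\ge1.\tag{14}$$

By (9) and the division theorem, finitely many of the equations (14) locally imply the rest. Their solutions $(\iota,\mathbf x)$ thus form a real analytic set, which is a countable union of analytic submanifolds [22]. Its projection to $D^7$ has full measure. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. This gives a smooth solution $\mathbf x\mapsto\iota(\mathbf x)$ on an open subset of $D^7$.

The isometry group has dimension three. Near a point of maximal rank, a level set $\mathcal M=\{\iota(\mathbf x)=\iota_0\}$ is therefore a submanifold of codimension at most three. Write it locally as a graph over the remaining coordinates. At least four of the seven points, say $x_1,\dots,x_4$, can then be moved independently in discs $O_1,\dots,O_4$ while $\mathbf x$ stays in $\mathcal M$.

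The sums (14) with $\iota=\iota_0$ vanish on $\mathcal M$, so their gradients are normal to it. At every point of $\mathcal M$, the array $\partial_\alpha F_k^{\iota_0}(x_i)$, with rows $k$ and columns $(i,\alpha)$, thus has rank at most three.

Suppose that $\iota_0\Omega\ne\Omega'$. By Lemma 5, the functions $k\mapsto\partial_\alpha F^{\iota_0}_k(x)$, with $x\in O_i$ and $\alpha=1,2$, span an infinite-dimensional space for each $i$. We can then choose $x_1,\dots,x_4$ successively so that four columns are independent. This contradiction proves that $\iota_0\Omega=\Omega'$. ∎

## III. Correlation functions

Throughout this section the two grains are not congruent.

### A. Weak disorder

We use the large deviation principle for Wiener chaos [23]. It concerns a finite family $\Psi_l$ of variables in homogeneous chaoses of orders $n_l$, with values in separable Banach spaces. As $\sigma\to0$, the family $(\sigma^{n_l}\Psi_l)$ satisfies a large deviation principle with speed $\sigma^{-2}$. The rate at a point is the infimum of $\|h\|^2/2$ over those $h$ for which $(\langle\Psi_l(\xi+h)\rangle)_l$ equals that point.

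Apply this to $(Y_\xi,\bar\xi,Z)$, using the closure of the smooth functions in $C^{1/2}$. The shifted mean is $(Y_h,\bar h,|\nabla Y_h|^2)$. By (2), (3) and the contraction principle, $(\lambda_1,\dots,\lambda_m)$ has rate function
$$I_m(E)=\inf\big\{\tfrac12\|U\|^2:\ \lambda_j(U)=E_j\text{ for }j\le m\big\}.$$

By Theorem 2, some $U\in L^2(\Omega)$ has no isospectral partner in $\Omega'$ of norm at most $\|U\|$. It follows that there are $m$ and $\eta>0$ for which no $U'$ satisfies
$$\|U'\|^2\le\|U\|^2+\eta,\qquad\max_{j\le m}|\lambda'_j(U')-\lambda_j(U)|\le\eta .$$
Otherwise a weak limit, as $m\to\infty$ and $\eta\to0$, would be such a partner.

Consider the event that each of the first $m$ levels is within $\eta$ of the corresponding $\lambda_j(U)$. Its probabilities $p_\sigma$ and $p'_\sigma$ in the two grains obey
$$\liminf_{\sigma\to0}\sigma^2\ln p_\sigma\ge-\tfrac12\|U\|^2,\qquad\limsup_{\sigma\to0}\sigma^2\ln p'_\sigma\le-\tfrac12\big(\|U\|^2+\eta\big).\tag{15}$$
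So the two random spectra have different laws for all sufficiently small $\sigma>0$.

### B. General disorder strength

Put $s=\sigma^2$, and consider the Laplace transform of $R_n$,
$$\mathcal Z_n(s,\mathbf t)=\Big\langle\prod_{i=1}^n\sum_je^{-t_i\lambda_j}\Big\rangle .$$
We study it through intersection local times, as in Refs. [11, 24].

**Lemma 6.** *There are constants $c_1,C$ with the following property. Let $s_1>0$ and $0<t_i\le\min(1,c_1/(ns_1))$. Then $\mathcal Z_n(s,\mathbf t)\le C^n/\prod_it_i$ for $0\le s\le s_1$, and $\mathcal Z_n$ extends analytically in $s$ to $|\operatorname{Re}s|<s_1$.*

*Proof.* For paths $B,\tilde B$, with $r_\epsilon=\rho_\epsilon*\rho_\epsilon$, put
$$\beta_\epsilon(B)=\iint_{u<v}r_\epsilon(B_u-B_v)\,du\,dv,\qquad\alpha_\epsilon(B,\tilde B)=\iint r_\epsilon(B_u-\tilde B_v)\,du\,dv .$$
For the mollified operator, the Feynman–Kac formula and the Gaussian average give
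$$\mathcal Z_{n,\epsilon}=\int_{\Omega^n}\prod_i\frac{dx_i}{4\pi t_i}\ \mathbb E\big[\chi\,e^{s\mathcal L}\big],\qquad\mathcal L=\sum_i\big(\beta_\epsilon(B^i)-c_\epsilon t_i\big)+\sum_{i<j}\alpha_\epsilon(B^i,B^j).\tag{16}$$
Here the $B^i$ are independent Brownian loops of durations $t_i$ based at $x_i$, and $\chi$ is the indicator that all of them stay in $\Omega$.

For independent unconditioned Brownian motions of duration $t\ge\epsilon^2$, started at one point, it is known that [24]
$$\mathbb Ee^{c|\beta_\epsilon-\mathbb E\beta_\epsilon|/t}\le C,\qquad\mathbb Ee^{c\alpha_\epsilon/t}\le C.\tag{17}$$
The second bound also holds for different starting points. Indeed $\hat r_\epsilon\ge0$, so the Fourier representation shows that every moment is largest when the starting points coincide. Direct integration gives $\mathbb E\beta_\epsilon=c_\epsilon t+(t\ln t)/4\pi+O(t)$.

We transfer (17) to loops. For $\beta_\epsilon$, cut the loop into three equal arcs. Its increments are cyclically stationary, and on any two adjacent arcs their density relative to Brownian increments is at most $3$. For $\alpha_\epsilon$, cut both loops into halves. Each half, read from the base point, has density at most $2$.

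Let $t=\max_it_i\le1$ and let $\epsilon$ be small. By Hölder's inequality, each summand $X$ of $\mathcal L$ satisfies $\mathbb Ee^{\theta X}\le C$ for $0\le\theta\le c/t$. For $-c/t\le\theta\le0$ there is a bound that depends on $\mathbf t$ but not on $\epsilon$.

Split the summands into $n+1$ groups. One group contains the self-intersection terms. The others collect the pairs according to $i+j$ modulo $n$. Within a group the terms are independent. Hölder's inequality with exponent $n+1$ then gives $\mathbb Ee^{s\mathcal L}\le C^n$ for $0\le s\le s_1$, if $c_1$ is small enough.

Decreasing $c_1$, we may apply the same bound to $2n$ loops, which gives uniform integrability. The traces converge in probability by Sec. II A. Hence $\mathcal Z_{n,\epsilon}\to\mathcal Z_n$ on $[0,s_1]$, and the stated bound follows. By (16), the functions $\mathcal Z_{n,\epsilon}$ are entire in $s$ and bounded uniformly in $\epsilon$ on $|\operatorname{Re}s|\le s_1$. Vitali's theorem completes the proof. ∎

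Let $\mathcal N(E)$ count the levels up to $E$. Then $\mathcal N(E)\le e^{tE}\sum_je^{-t\lambda_j}$. Taking $t=c/n$ in Lemma 6 gives $\langle\mathcal N(E)^n\rangle\le(Cn)^n$, with $C$ depending on $E$ and $\sigma$. The counting variables therefore have exponential moments, and their joint moments determine their joint law. Consequently the family of all $R_n$ determines the law of the spectrum.

By (15), there are thus $s_0>0$ and $n$ for which $R_n\ne R'_n$ at $s=s_0$. Fix this $n$, and let $\Sigma$ be the set of $\sigma>0$ at which $R_n=R_n'$.

Take any $s_1>s_0$. A measure is determined by its Laplace transform on an open set where that transform is finite. So some $\mathbf t$ allowed in Lemma 6 has $\mathcal Z_n(s_0,\mathbf t)\ne\mathcal Z'_n(s_0,\mathbf t)$. The difference is analytic in $|\operatorname{Re}s|<s_1$, and hence has finitely many zeros in $[0,s_1/2]$. Since $s_1$ is arbitrary, $\Sigma$ is finite in every bounded interval.

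### C. High energies

Fix $\sigma>0$. For a continuous compactly supported $\varphi$ on $\mathbb R^n$, put
$$\Psi(u)=\int\varphi(E_1-u,\dots,E_n-u)\,dR_n .$$
In (3), the Gaussian variable $\bar\xi$ is independent of $(Y_\xi,Z)$. So $\Psi$ is the convolution of a Gaussian with the corresponding function for the levels $\lambda_j-\sigma\bar\xi$. That function grows at most exponentially, by Lemma 6. Hence $\Psi$ is entire, and so is $\Psi'$, its analog for $\Omega'$.

If $R_n=R'_n$ on $(\mu,\infty)^n$, then $\Psi(u)=\Psi'(u)$ for large $u$, and therefore also at $u=0$. As $\varphi$ is arbitrary, $R_n=R_n'$ everywhere, which means $\sigma\in\Sigma$. This completes the proof of Theorem 1. ∎

## IV. Discussion of the results

The exact level statistics contain more geometric information than the clean and diffusive spectra together. The pairs of Ref. [7] are separated at every sufficiently small positive disorder strength, and at all other strengths outside a discrete set. No smoothness, symmetry or simplicity of the spectrum is required. Some condition on the domain is unavoidable, since removing a single point does not change the operator.

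Theorem 1 does not conflict with the asymptotic formulas of Refs. [3, 4]. The difference is detected through exponentially rare configurations of the disorder. It is carried to high energies by analytic continuation, which gives no lower bound on its size in the diffusive window. The theorem also concerns the ensemble, and not a single sample.

Several questions remain open. We have not shown that $\Sigma$ is empty. We have no bound on $n$, and in particular we do not know whether the two-point function suffices. In three dimensions the argument would need a more elaborate renormalization and control of the scattering length of the optimal well. With a magnetic field or spin–orbit coupling, the positivity of the ground state used in Lemma 1 is lost.

## Appendix: Zero modes of a single well

We prove that the compression of $1-A_*$ to $Q^\perp$ is invertible. Since $A_*$ is compact, it suffices to prove injectivity. Suppose that $f\perp Q$ and $f-A_*f=bQ$ with $b$ constant. Define
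$$u(y)=b-\frac1{2\pi}\int\ln|y-y'|\,Q(y')f(y')\,dy'.$$
Because $\int Qf=0$, we may subtract $\ln(1+|y|)$ from the kernel, and the Cauchy–Schwarz inequality shows that $u$ is bounded. Moreover $f=Qu$ and
$$-\Delta u=Q^2u.\tag{A1}$$
We show that every angular harmonic of a bounded solution of (A1) vanishes. Primes now denote radial derivatives.

### 1. Nonzero angular momentum

The sharp Gagliardo–Nirenberg inequality reads $\int v^4\le(2/M)\int|\nabla v|^2\int v^2$. Equality holds only for multiples of translated and dilated copies of $Q$ [16]. Testing it with a Gaussian gives $M<4\pi$.

For $l\ge1$, a bounded harmonic $u_l$ satisfies
$$u_l(r)=\frac1{2l}\int_0^\infty\Big(\frac{\min(r,s)}{\max(r,s)}\Big)^lQ(s)^2u_l(s)\,s\,ds,$$
since no nonzero combination of $r^l$ and $r^{-l}$ is bounded. Thus $\sup|u_l|\le(M/4\pi l)\sup|u_l|$, and $u_l=0$.

### 2. Radial case

The function $Q'^2-Q^2+Q^4/2$ has derivative $-2Q'^2/r$ and vanishes at infinity, so it is positive. For $p=1+rQ'/Q$ this gives
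$$p'=-r\big(Q^2-1+Q'^2/Q^2\big)<-\tfrac12rQ^2,\qquad r>0.\tag{A2}$$

Let $u$ be a real bounded radial solution of (A1). Then $ru'$ has a limit at infinity, and boundedness forces this limit to be zero. Hence $ru'=\int_r^\infty Q^2u\,s\,ds$. The function $v=u'/Q$ therefore decays exponentially, and it vanishes at $r=0$.

Equation (A1) becomes $Qu=-(v'+pv/r)$. If $v$ is not identically zero, then (A2) gives
$$\int Q^2u^2\,r\,dr=\int\Big(v'+\frac{pv}r\Big)^2r\,dr\ \ge\ 4\int pvv'\,dr=-2\int p'v^2\,dr\ >\ \int u'^2\,r\,dr .$$
Multiplying (A1) by $u$ and integrating shows that the two ends of this chain are equal. So $v=0$. Then $u$ is constant, and (A1) gives $u=0$. ∎

## References

1. K. B. Efetov, Adv. Phys. **32**, 53 (1983).
2. B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986).
3. V. E. Kravtsov and A. D. Mirlin, JETP Lett. **60**, 656 (1994); A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995).
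4. A. Kamenev and M. Mézard, Phys. Rev. B **60**, 3944 (1999), cond-mat/9903001.
5. V. E. Kravtsov and V. I. Yudson, Phys. Rev. Lett. **82**, 157 (1999), cond-mat/9809235.
6. M. Kac, Amer. Math. Monthly **73**, no. 4, part II, 1 (1966).
7. C. Gordon, D. Webb and S. Wolpert, Invent. Math. **110**, 1 (1992).
8. S. Zelditch, Ann. of Math. **170**, 205 (2009); H. Hezari and S. Zelditch, Ann. of Math. **196**, 1083 (2022).
9. R. Allez and K. Chouk, arXiv:1511.02718; C. Labbé, J. Funct. Anal. **277**, 3187 (2019); T. Matsuda and W. van Zuijlen, *Anderson Hamiltonians with singular potentials*, arXiv:2211.01199.
10. A. Mouzard, Ann. Inst. H. Poincaré Probab. Statist. **58**, 1385 (2022).
11. P. Y. Gaudreau Lamarre and Y. Pan, *On the spectral geometry and small time mass of Anderson models on planar domains*, preprint.
12. B. I. Halperin and M. Lax, Phys. Rev. **148**, 722 (1966); J. Zittartz and J. S. Langer, Phys. Rev. **148**, 741 (1966); J. L. Cardy, J. Phys. C **11**, L321 (1978).
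13. E. L. Wyman and Y. Xi, *Can you hear your location on a manifold?*, preprint (2023).
14. P. Buser, J. Conway, P. Doyle and K.-D. Semmler, Int. Math. Res. Not. **1994**, 391.
15. M. Hairer and C. Labbé, Electron. Commun. Probab. **20**, no. 43 (2015).
16. M. I. Weinstein, Commun. Math. Phys. **87**, 567 (1983); M. K. Kwong, Arch. Rational Mech. Anal. **105**, 243 (1989).
17. E. A. Carlen, R. L. Frank and E. H. Lieb, Geom. Funct. Anal. **24**, 63 (2014).
18. J. R. Lee, S. Oveis Gharan and L. Trevisan, J. ACM **61**, no. 6, 37 (2014).
19. S. Albeverio, F. Gesztesy, R. Høegh-Krohn and H. Holden, *Solvable Models in Quantum Mechanics* (Springer, 1988).
20. R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables* (Prentice-Hall, 1965), Chap. II, Sec. D.
21. M. Boutin and G. Kemper, Adv. Appl. Math. **32**, 709 (2004).
22. E. Bierstone and P. D. Milman, Publ. Math. IHÉS **67**, 5 (1988).
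23. M. Ledoux, Séminaire de Probabilités XXIV, 1 (1990); M. Hairer and H. Weber, Ann. Fac. Sci. Toulouse Math. **24**, 55 (2015), Sec. 3.
24. J.-F. Le Gall, Séminaire de Probabilités XXVIII, 172 (1994). For uniformity in $\epsilon$, see the appendix of Y. Gu and W. Xu, Asymptot. Anal. **108**, 151 (2018).
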